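\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{assumption}{Standing assumption}
\newcommand{\was}{\mathcal{W}}
\newcommand{\KL}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\title{JKO steps and optimal transport between convex bodies\\ in subexponential time}
\author{Claude}
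\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Log-concave distributions can be sampled in polynomial time, but the general methods for transporting one optimally onto another, or for performing a JKO step, have a cost exponential in the dimension $d$. We give a randomized algorithm that does both in time $\exp(d^{3/4+o(1)})$, to any fixed inverse polynomial accuracy in mean square. It applies to log-concave densities on convex bodies, given by membership and evaluation oracles, whenever the outer radii, the inverse inner radii, the Lipschitz constants of the potentials and the inverse step size are polynomial in $d$. Neither smoothness nor strong convexity is assumed. In particular, the $2$-Wasserstein distance between two such convex bodies can be approximated in subexponential time. The main ingredient is a new estimate for entropic transport. In this range of parameters, halving the regularization moves the dual potential by only $d^{1/2+o(1)}$ times the regularization, with exponential tails.
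\end{abstract}

\section{Introduction}

This paper is about the cost of one step of the scheme of \citet{jko} in high dimension. Given a probability measure $\mu$ on $\R^d$, a target $\pi\propto e^{-V}$ and a step size $h>0$, the step is
\begin{equation}\label{eq:jko}
\rho_*=\argmin_{\rho}\ \KL(\rho|\pi)+\frac1{2h}\was_2^2(\rho,\mu).
\end{equation}
On particles, it acts through the optimal transport map $T$ from $\mu$ to $\rho_*$. When $h=\infty$ we have $\rho_*=\pi$. The problem therefore includes that of computing the Brenier map between two given measures, that is, of solving the Monge--Amp\`ere equation.

\citet{bernton} observed that the existing implementations of \eqref{eq:jko} scale poorly with $d$, and showed that splitting the relative entropy into its two terms leads to a proximal Langevin algorithm. His analysis covers convex potentials that are not differentiable. The splitting avoids \eqref{eq:jko} at the price of a bias, and the known unbiased splittings contain a JKO step for the entropy \citep{wibisono,salim}. Bernton also suggested that the Monte Carlo literature might in turn supply new schemes for gradient flows. We pursue this suggestion by asking whether log-concave sampling can be used to carry out the unsplit step, for nonsmooth convex potentials, in less than exponential time.

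The basic case is that of uniform measures on two convex bodies. Each can be sampled in polynomial time \citep{dfk}. For the transport problem, the guarantees available for grids and for empirical measures are of the form $(1/\varepsilon)^{\Theta(d)}$ at relative accuracy $\varepsilon$; see \citet{sot} for the statistical theory. Neural parametrizations are used in high dimension \citep{mokrov,dumont}, but do not come with worst-case bounds on running time. We know of no earlier algorithm that approximates the map, or the distance, between general convex bodies to inverse polynomial accuracy in time $e^{o(d)}$.

We show that time $\exp(d^{3/4+o(1)})$ suffices. The result holds for every $h\in[d^{-O(1)},\infty]$ and for log-concave measures on convex bodies whose outer radii, inverse inner radii and Lipschitz constants are at most $d^{O(1)}$. The error is measured in mean square over $X\sim\mu$. The result concerns a single step, and it is a statement about complexity rather than a practical method.

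The algorithm solves the entropic version of \eqref{eq:jko} at a sequence of regularizations, each half of the previous one. This is the $\varepsilon$-scaling strategy of \citet{bertsekas} and \citet{schmitzer}, and its cost depends on how far the dual potential moves between stages. The potentials converge in great generality \citep{nutz}, but the general bounds on their increments grow with the number of points in the space \citep{schmitzer}. Our main estimate, Theorem~\ref{thm:potential}, shows that under log-concavity the increment is $d^{1/2+o(1)}$ in units of the regularization. Its proof combines the Brascamp--Lieb and Cram\'er--Rao inequalities, as \citet{chewi} did to bound the Hessians of entropic potentials. Here they show that the Gibbs sampler of the entropic plan has nonnegative curvature. This is a discrete counterpart of a theorem of \citet{kolesnikov} on Brenier maps, which \citet{klartag} used to prove concentration for the eigenvalues of their Jacobians.

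The estimate gives little on sets of small measure, and we deal with these sets in two ways that preserve convexity. An auction-like iteration stops them from attracting mass. We then impose obstacles that confine the potentials to a narrow box, and solve the resulting problem by a Newton-type method, as in the matrix scaling algorithms of \citet{cohen} and \citet{allenzhu}. The iterates are evaluated recursively, at the points where they are needed. This device goes back at least to \citet{kearns}, and was recently used for multistage stochastic programs by \citet{zhang} and \citet{cetin}.

Section~\ref{sec:notation} fixes notation and assumptions. Section~\ref{sec:entropic} reviews the entropic JKO step, and Section~\ref{sec:potential} states the estimate on its potential. Section~\ref{sec:algorithm} describes the algorithm and states the main theorem, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

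\subsection{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\was_2$ for the $2$-Wasserstein distance, and $\KL(\cdot|\cdot)$ for relative entropy. The letter $C$ denotes a universal constant that may change from line to line. Constants with subscripts are universal and fixed.

\begin{assumption}
We have $\mu\propto e^{-U}\one_{K_0}$ and $\pi\propto e^{-V}\one_{K_1}$. For a known $R\ge2$, each $K_i$ is a compact convex subset of the ball $B(0,R)$ and contains a known ball of radius $1/R$. The functions $U$ and $V$ are convex and $R$-Lipschitz on $K_0$ and $K_1$ respectively, and $h\in[1/R,\infty]$.
\end{assumption}

An algorithm may test membership in $K_i$ and evaluate $U$ and $V$. Its \emph{cost} is the number of such calls, plus the number of operations on real numbers and of random draws.

Let $\omega$ be the uniform probability measure on $K_1$. Let $W(y)=V(y)+\|y\|^2/(2h)$, shifted so that it vanishes at a known point of $K_1$. This function is convex and $2R^2$-Lipschitz on $K_1$. A pair $\Xi=(\varphi,\psi)$ of functions on $K_0$ and $K_1$ is regarded as one function on the disjoint union $K_0\sqcup K_1$.

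We use the following known result on nearly log-concave sampling \citep{applegate,belloni}. Suppose that $\Phi:K_i\to\R$ is within uniform distance $5$ of a convex $A$-Lipschitz function. Then one can sample from the density proportional to $e^{-\Phi}\one_{K_i}$, up to total variation $\delta$, with a number of operations, membership tests and evaluations of $\Phi$ that is polynomial in $d,R,A$ and $1/\delta$.

\section{The entropic JKO step}\label{sec:entropic}

Fix $\beta\ge\tau>0$, and put $\kappa=\tau/\beta$ and $q=1/(1+\kappa)\in[1/2,1)$. For a coupling $\gamma$ with first marginal $\mu$ and arbitrary second marginal $\rho$, let
\begin{equation}\label{eq:J}
\mathcal J(\gamma)=\KL(\rho|\omega)+\int W\,d\rho-\tau\int\ip xy\,d\gamma+\kappa\,\KL(\gamma|\mu\otimes\omega).
\end{equation}
With $\tau=1/h$ and without the last term, minimizing $\mathcal J$ is equivalent to \eqref{eq:jko}. The regularized step was introduced by \citet{peyre}; see \citet{cdps} and \citet{baradat} for its relation to the gradient flow. We treat very large $h$, including $h=\infty$, by taking $\tau$ small.

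The optimality conditions split into two explicit half-steps \citep{chizat}. Define
\[
\Lambda_0\psi(x)=\log\int e^{\beta\ip xy-\psi(y)}d\omega(y),\qquad
\Lambda_1\varphi(y)=\log\int e^{\beta\ip xy-\varphi(x)}d\mu(x),
\]
and
\[
\cA(\varphi,\psi)=\big(\Lambda_0\psi,\ q(W+\Lambda_1\varphi)\big),\qquad
\cS\psi=q(W+\Lambda_1\Lambda_0\psi).
\]
The maps $\Lambda_i$ reverse order and are nonexpansive in the supremum norm. Their values are smooth, convex and $\beta R$-Lipschitz on $\R^d$. The Sinkhorn map $\cS$ is therefore an order-preserving $q$-contraction. Let $\psi_\beta$ be its fixed point, let $\varphi_\beta=\Lambda_0\psi_\beta$, and set
\begin{equation}\label{eq:plan}
\gamma_\beta=e^{\beta\ip xy-\varphi_\beta(x)-\psi_\beta(y)}\mu\otimes\omega,\qquad
\rho_\beta=e^{\kappa\psi_\beta-W}\omega .
\end{equation}
The marginals of $\gamma_\beta$ are $\mu$ and $\rho_\beta$. It minimizes $\mathcal J$, because
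\[
\mathcal J(\gamma)=\KL(\rho|\rho_\beta)+\kappa\,\KL(\gamma|\gamma_\beta)-\kappa\int\varphi_\beta\,d\mu .
\]
The next lemma, proved by standard arguments in Appendix~\ref{app:bias}, shows that a polynomial value of $\beta$ is enough.

\begin{lemma}\label{lem:bias}
If $\tau\ge1/h$, then
\[
\int\|y-T(x)\|^2d\gamma_\beta\le(dR)^C\left(\frac{\log(2+\beta)}\beta+\tau-\frac1h\right)^{1/2}.
\]
\end{lemma}

For convex $\psi$, a value of $\cS\psi$ can be estimated from polynomially many values of $\psi$ by log-concave sampling. Evaluating $k$ iterations recursively then has a cost exponential in $k$. The contraction bound calls for about $1/\kappa$ iterations, which is a large power of $d$. Our task is to bring the depth of the recursion below $d$.

\section{Dependence on the regularization}\label{sec:potential}

The function $\psi_\beta/\beta$ plays the role of a Brenier potential. We keep $\tau$ fixed and study
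\[
a_\beta=\beta^2\,\partial_\beta(\psi_\beta/\beta).
\]

\begin{theorem}\label{thm:potential}
Under the standing assumption, let $\beta\ge\tau>0$ and $M\ge\max\{16,d,R,\beta,\beta/\tau\}$. For every probability measure $\sigma$ on $K_1$ with a bounded density,
\[
\left|\int a_\beta\,d\sigma\right|\le L\,\big(1+\KL(\sigma|\rho_\beta)\big),
\qquad\text{where } L=\sqrt d\,\exp\big(C_*\sqrt{\log M\log\log M}\big).
\]
\end{theorem}

The factor $\sqrt d$ is the size one expects for product measures, where $a_\beta$ is a sum of $d$ independent terms. All other parameters, including the time $1/\kappa$ over which the Sinkhorn iteration can accumulate errors, enter only through a factor $M^{o(1)}$. We use the theorem in the following form.

\begin{corollary}\label{cor:double}
Suppose that $M\ge\max\{16,d,R,2\beta,2\beta/\tau\}$ and $\beta\ge\tau L$.
\begin{enumerate}
\item[(i)] For $\rho\in\{\rho_\beta,\rho_{2\beta}\}$ and $t>0$, we have $\rho(|\psi_{2\beta}-2\psi_\beta|>t)\le6e^{-t/(2L)}$.
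\item[(ii)] If $\rho_\beta(A)\le e^{-p}$ with $p\ge0$, then $\rho_{2\beta}(A)\le\exp\big(1-p\,e^{-\tau L/(2\beta)}\big)$.
\end{enumerate}
\end{corollary}

\section{A subexponential algorithm}\label{sec:algorithm}

Let $\varepsilon\in(0,1)$ and $N=16dR/\varepsilon$. Choose $C_0$ so that, with $\tau=\max\{1/h,N^{-C_0}\}$, the bound in Lemma~\ref{lem:bias} is at most $\varepsilon^2/2$ whenever $\beta\ge N^{C_0}$. Put $M=N^{C_1}$, take $L$ from Theorem~\ref{thm:potential}, and let $\beta_j=2^j\tau L$. Let $J$ be the first $j\ge1$ with $\beta_j\ge N^{C_0}$. If $C_1$ is large enough, then $L\le\sqrt{dM}$, both $\beta_J$ and $\beta_J/\tau$ are at most $M$, and $J\le\log_2M$. The remaining parameters are
\begin{equation}\label{eq:param}
\alpha=d^{1/4}+\log M,\qquad n=\left\lceil\frac{C_2\,d\log M}\alpha\right\rceil,\qquad
p_0=C_3\,\alpha\log M,\qquad B=4Lp_0 .
\end{equation}

We first describe the scheme as an exact recursion on functions. It starts from $(\hat\varphi_0,\hat\psi_0)=(\varphi_{\beta_0},\psi_{\beta_0})$. Given $(\hat\varphi_j,\hat\psi_j)$, it performs three steps, with all operators taken at $\beta=\beta_{j+1}$.
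\begin{enumerate}
\item \emph{Auction.} Set $\psi^0=2\hat\psi_j-B$, and $\psi^{k+1}=\max\{\psi^k,\cS\psi^k\}$ for $0\le k\le n$.
\item \emph{Obstacle.} Set $\Theta=(\Lambda_0\psi^n-4B,\ \psi^{n+1}-2B)$.
\item \emph{Correction.} Let $(\hat\varphi_{j+1},\hat\psi_{j+1})$ be the solution $\Xi$ of
\begin{equation}\label{eq:obstacle}
e^{\Xi}=e^{\cA\Xi}+e^{\Theta}.
\end{equation}
\end{enumerate}
On input $x$, the output is a draw from the measure proportional to $e^{\beta_J\ip xy-\hat\psi_J(y)}d\omega(y)$.

To solve \eqref{eq:obstacle}, we follow the fixed point $\Xi_\lambda$ of
\begin{equation}\label{eq:path}
\cB_\lambda\Xi=(1-\lambda)\log\big(e^{\cA\Xi}+e^\Theta\big)+\lambda\Theta
\end{equation}
from $\lambda=1$, where it equals $\Theta$, to $\lambda=0$. The fixed point exists and is unique because $\cB_\lambda^2$ is a contraction. It is convex because $\cB_\lambda$ takes values in pairs of convex functions. Each move along the path uses a few linear solves. A linear solve is a Markov chain simulation, and adds only one level to the recursion however long the chain is run.

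\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Under the standing assumption, let $T$ be the optimal transport map from $\mu$ to the minimizer $\rho_*$ in \eqref{eq:jko}. Let $\varepsilon\in(0,1)$ and $N=16dR/\varepsilon$. There is a randomized algorithm that maps $x\in K_0$ to a point $Y(x)\in K_1$ such that, for an independent $X\sim\mu$,
\[
\E\|Y(X)-T(X)\|^2\le\varepsilon^2 .
\]
Its cost is at most
\[
\exp\Big(d^{3/4}\,e^{C\sqrt{\log N\log\log N}}\Big).
\]
\end{theorem}

Note that $T(X)\sim\rho_*$, and that $\E\|T(X)-X\|^2=\was_2^2(\mu,\pi)$ when $h=\infty$. Averaging $\|Y(X)-X\|^2$ over polynomially many runs gives the last claim below, and the first two are immediate.

\begin{corollary}
Under the standing assumption, suppose that $R$ and $1/\varepsilon$ are bounded by a fixed power of $d$. At cost $\exp(d^{3/4+o(1)})$, one can sample from a law within $\was_2$-distance $\varepsilon$ of the JKO step $\rho_*$, evaluate the Brenier map from $\mu$ to $\pi$ with root mean square error $\varepsilon$ under $\mu$, and estimate $\was_2(\mu,\pi)$ to within $\varepsilon$ with probability at least $2/3$.
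\end{corollary}

\subsection{Explicit rates}

The exponent $3/4$ comes from a balance between the auction and the correction. We ignore factors $M^{o(1)}$ in this paragraph. The scheme keeps the potentials accurate outside a set of measure $e^{-p_0}$, where $p_0\approx\alpha$. After $\beta$ is doubled, this exceptional set may draw mass away from typical points, with an advantage of order $d$ on the logarithmic scale. While it does so, it receives at least $e^{\alpha}$ times its share of mass, and each round of the auction raises its potential by about $\alpha$. Thus $d/\alpha$ rounds suffice. On the other hand, Corollary~\ref{cor:double} requires a box of width $B\approx\alpha\sqrt d$, and following the path \eqref{eq:path} takes about $B$ moves. The total depth is about $d/\alpha+\alpha\sqrt d$, which is smallest at $\alpha=d^{1/4}$.

\section{Conclusion}\label{sec:conclusion}

A JKO step, and with it the optimal transport problem, can be solved in subexponential time for log-concave measures on convex bodies with polynomially bounded parameters. We have not obtained a polynomial algorithm, and we prove no lower bound. The exponent $3/4$ may well be improvable. If the exponential tail in Corollary~\ref{cor:double} could be replaced by a Gaussian tail at the same scale, the balance above would give $2/3$.

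It would also be useful to treat several consecutive JKO steps. Our proof needs the initial measure to be log-concave, and we have no such guarantee for $\rho_*$. Finally, bounds on higher derivatives of $\beta\mapsto\psi_\beta/\beta$ would allow extrapolation between stages, which could shrink the box far below $\sqrt d$.

\appendix

\section{Proofs}

We first express $a_\beta$ as a sum along the Gibbs sampler of $\gamma_\beta$. A curvature inequality bounds the terms of this sum in $L^2$, and an induction on time scales turns this into a bound in terms of entropy. We then control the error of the exact scheme, show that the correction step has small depth, and implement the scheme by Monte Carlo.

\subsection{The estimate on the potential}

Fix $\beta$ and $M$ as in Theorem~\ref{thm:potential}, and write $\gamma=\gamma_\beta$ and $\rho=\rho_\beta$. Let $P$ be the Markov operator on $K_0\sqcup K_1$ that moves from $x\in K_0$ according to $\gamma(dy|x)$, and from $y\in K_1$ according to $\gamma(dx|y)$. It is self-adjoint in $L^2(\mu+\rho)$. Let $Q$ be the restriction of $P^2$ to $L^2(\rho)$, so that $0\le Q\le I$. Put $\Gamma(g)=P(g^2)-(Pg)^2$.

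Write $\gamma(dy|x)=e^{-\Phi_x(y)}d\omega(y)$. For $(X,Y)\sim\gamma$ and a function $g$ on $K_1$, define
\begin{gather*}
\zeta(x,y)=\E[\Phi_x(Y)|X=x]-\Phi_x(y),\\
b(y)=\E[\zeta(X,y)|Y=y],\qquad D(g)(x)=\big|\E[\zeta(x,Y)g(Y)|X=x]\big|.
\end{gather*}
Since $\Phi_x$ is $(2R^2+2\beta R)$-Lipschitz, we have $|\zeta|\le8M^3$. Also, $|\int bg\,d\rho|\le\int D(g)\,d\mu$.

\begin{lemma}\label{lem:derivative}
The map $\beta\mapsto\psi_\beta\in C(K_1)$ is smooth, and $a_\beta=\sum_{k\ge0}q^{k+1}Q^kb$.
\end{lemma}

\begin{proof}
The map $(\beta,\psi)\mapsto\cS\psi$ is smooth, and its derivative in $\psi$ at $\psi_\beta$ is $qQ$. The implicit function theorem gives the first claim. Differentiating \eqref{eq:plan}, we find that $\beta\partial_\beta(-\Phi_x)$ equals $-\Phi_x-a_\beta$ plus a function of $x$. Its conditional mean given $x$ is zero, so it equals $\zeta(x,y)+Pa_\beta(x)-a_\beta(y)$. Its conditional mean given $y$ is $\beta\partial_\beta\log(d\rho_\beta/d\omega)=\kappa a_\beta$. Thus $(1+\kappa-Q)a_\beta=b$.
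\end{proof}

Let $\chi=\Lambda_1\varphi_\beta$, so that $\psi_\beta=q(W+\chi)$. The matrices $\nabla^2\varphi_\beta(x)=\beta^2\Cov(Y|X=x)$ and $\nabla^2\chi(y)=\beta^2\Cov(X|Y=y)$ are positive definite. Define $|\nabla g|_*^2$ to be $\ip{\nabla g}{(\nabla^2\varphi_\beta)^{-1}\nabla g}$ on $K_0$ and $\ip{\nabla g}{(\nabla^2\chi)^{-1}\nabla g}$ on $K_1$. Note that $Pg$ is smooth for every bounded $g$.

\begin{lemma}[Curvature]\label{lem:curvature}
For bounded $g$ in \eqref{eq:CR}, and smooth $g$ in \eqref{eq:BL} and \eqref{eq:BLplus},
\begin{align}
|\nabla Pg|_*^2&\le\Gamma(g),\label{eq:CR}\\
\Gamma(g)&\le q^{-1}P|\nabla g|_*^2,\label{eq:BL}\\
\Gamma(g)+D(g)^2/d&\le q^{-1}P|\nabla g|_*^2\quad\text{on }K_0.\label{eq:BLplus}
\end{align}
Moreover, $\E[\zeta^2|X]\le d$, and $\log\E[e^{t\zeta}|X]\le2dt^2$ for $|t|\le1/2$.
\end{lemma}

\begin{proof}
On $K_0$ we have $\nabla Pg(x)=\beta\Cov(Y,g(Y)|X=x)$, and similarly on $K_1$. Hence \eqref{eq:CR} is the Cauchy--Schwarz inequality.

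The rest follows from the dimensional Brascamp--Lieb inequality of \citet{bgg}, whose short proof we recall. Take expectations under a probability density $e^{-\Phi}$ on $\R^d$, with $\Phi$ smooth and $\nabla^2\Phi\succ0$. Let $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$. For $u\in C_c^\infty$ and $t\in\R$, integration by parts gives
\begin{align*}
-2\E[(g-t\Phi)\mathcal Lu]-\E(\mathcal Lu)^2
&=\E\big[2\ip{\nabla g}{\nabla u}-\ip{\nabla u}{\nabla^2\Phi\,\nabla u}-2t\Delta u-\|\nabla^2u\|_{\rm HS}^2\big]\\
&\le\E\ip{\nabla g}{(\nabla^2\Phi)^{-1}\nabla g}+t^2d .
\end{align*}
The functions $\mathcal Lu$ are dense among the centered functions in $L^2$ \citep{cfm}. Therefore
\begin{equation}\label{eq:dimBL}
\Var(g-t\Phi)\le\E\ip{\nabla g}{(\nabla^2\Phi)^{-1}\nabla g}+t^2d .
\end{equation}

The function $\Phi_x-q\chi$ is convex and Lipschitz on $K_1$. Approximate it by smooth convex functions on $\R^d$ that tend to $+\infty$ outside $K_1$, in such a way that the resulting potentials have a common lower bound of linear growth. Extend $g$ with compact support. By dominated convergence, \eqref{eq:dimBL} holds for $\gamma(\cdot|x)$ and $\Phi=\Phi_x$, with $q\nabla^2\chi$ in place of $\nabla^2\Phi$. Dropping the term $t^2\Var\Phi_x$ and optimizing over $t$ gives \eqref{eq:BLplus}. The same argument for $\gamma(\cdot|y)$, whose potential is $\varphi_\beta$ plus a convex function, completes the proof of \eqref{eq:BL}.

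Finally, take $g=0$ and the potential $(1+t)\Phi_x$. This shows that the second derivative of $t\mapsto\log\E[e^{t\zeta}|X]$ is at most $d/(1+t)^2$, which gives the last two claims.
\end{proof}

\begin{lemma}\label{lem:L2}
For bounded $f$ and $g$, and integers $0\le k\le1/\kappa$ and $1\le m\le2/\kappa$,
\[
\|D(Q^kf)\|_{L^2(\mu)}\le\frac{C\sqrt d}{k+1}\|f\|_{L^2(\rho)},\qquad
|\nabla P^mg|_*^2\le\frac{e^2}m\|g\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
The case $k=0$ follows from $\E[\zeta^2|X]\le d$. For $k\ge1$, apply \eqref{eq:BLplus} to $P^{2k}f$ and \eqref{eq:CR} to $P^{2k-1}f$, and integrate:
\begin{align*}
\frac1d\int D(Q^kf)^2d\mu&\le(1+\kappa)\int\Gamma(P^{2k-1}f)\,d\rho-\int\Gamma(P^{2k}f)\,d\mu\\
&=\ip f{Q^{2k-1}(I-Q)(I-Q+\kappa)f}_{L^2(\rho)} .
\end{align*}
The operator on the right has norm at most $C(k^{-2}+\kappa/k)\le Ck^{-2}$.

For the second claim, \eqref{eq:CR} and \eqref{eq:BL} give $\Gamma(Pg)\le q^{-1}P\Gamma(g)$. Hence, for $0\le i<m$,
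\[
|\nabla P^mg|_*^2\le\Gamma(P^{m-1}g)\le q^{-m}P^{m-1-i}\Gamma(P^ig).
\]
The sum of $P^{m-1-i}\Gamma(P^ig)$ over $i$ telescopes to $P^m(g^2)-(P^mg)^2$, and $q^{-m}\le e^2$.
\end{proof}

For bounded $F\ge0$ on $K_1$, define
\[
S_m(F)=\sum_{k<m}\int D(Q^kF)\,d\mu,\qquad
\Delta_m(F)=\int F\log F\,d\rho-\int Q^mF\log Q^mF\,d\rho .
\]
The functional $S_m$ is subadditive and continuous in $L^1(\rho)$. The entropy loss $\Delta_m$ is nonnegative and nondecreasing in $m$. Let $\ell=\lceil C_4\log^2M\rceil$ with $C_4$ large. The next lemma converts the $L^2$ bound into an $L^1$ bound on sets that the chain is slow to leave.

\begin{lemma}\label{lem:slow}
Let $m\ge1$ be such that $s=\ell m\le1/\kappa$, and let $A\subset K_1$. Suppose that $0\le f\le1$, and that $f$ vanishes outside $A\cap\{Q^s\one_A\ge1/2\}$. Then $S_m(f)\le C\sqrt d\,\rho(A)\log M$.
\end{lemma}

\begin{proof}
Suppose that $|\nabla g|_*\le a$ and $|t|a\le1$. Applying \eqref{eq:BL} to $e^{tg/2}$ gives
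\[
Pe^{tg}\le(1-t^2a^2/2)^{-1}(Pe^{tg/2})^2 .
\]
Iterating this inequality yields $Pe^{tg}\le\exp(tPg+2t^2a^2)$.

Run the chain $(Z_i)$ with kernel $P$ from a point where $f>0$. The martingale $\xi_i=(P^{2s-i}\one_A)(Z_i)$ starts at a value at least $1/2$. For $i\le2m\le s$, Lemma~\ref{lem:L2} gives $|\nabla P^{2s-i}\one_A|_*\le e/\sqrt s$. We may therefore take $t=-\sqrt\ell/e$ in the preceding bound, and obtain $\E e^{t(\xi_i-\xi_0)}\le e^4$. For large $C_4$, it follows that
\[
\mathbb P(\xi_i<1/4)\le e^{4-\sqrt\ell/(4e)}\le M^{-4},\qquad i\le2m .
\]

For $k<m$, let $\Omega_k=\{x\in K_0:P^{2s-2k-1}\one_A(x)\ge1/4\}$. Then $\mu(\Omega_k)\le4\rho(A)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:L2} give
\[
\int_{\Omega_k}D(Q^kf)\,d\mu\le\frac{C\sqrt d}{k+1}\rho(A).
\]
On the complement, we use $D(Q^kf)\le8M^3P^{2k+1}f$ and self-adjointness:
\[
\int_{K_0\setminus\Omega_k}D(Q^kf)\,d\mu\le8M^3\int f\,P^{2k+1}\one_{K_0\setminus\Omega_k}\,d\rho\le\frac8M\rho(A).
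\]
Summing over $k<m\le M$ proves the claim.
\end{proof}

Let $\cK(m)$ be the smallest constant such that, for all bounded $F\ge0$,
\[
S_m(F)\le\sqrt d\,\cK(m)\big(\|F\|_1+\Delta_{2m}(F)\big),
\]
where $\|\cdot\|_1$ is the norm of $L^1(\rho)$.

\begin{lemma}[Induction on scales]\label{lem:scales}
We have $\cK(1)\le2$. If $r\ge\ell$ is an integer and $rm\le1/\kappa$, then
\[
\cK(rm)\le Cr\log M+C\,\cK(m)\log^3M .
\]
\end{lemma}

\begin{proof}
Write $\Ent_x$ for entropy under $\gamma(\cdot|x)$. The variational formula for entropy, together with Lemma~\ref{lem:curvature} at $t=\pm1/(2\sqrt d)$, gives $D(F)(x)\le2\sqrt d\,(\Ent_x(F)+PF(x)/2)$. Since $\int\Ent_x(F)\,d\mu\le\Delta_1(F)$, the first claim follows.

For the second, assume by homogeneity that $\|F\|_1=1$, and put $s=\ell m$. For $i\in\mathbb Z$, let $E_i=\{2^i\le F<2^{i+1}\}$ and $A_i=E_{i-1}\cup E_i\cup E_{i+1}$. Write $F=F'+F''$, where $F'$ is the restriction of $F$ to $\bigcup_i(E_i\cap\{Q^s\one_{A_i}\ge1/2\})$. Applying Lemma~\ref{lem:slow} to each layer,
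\begin{equation}\label{eq:good}
S_m(F')\le C\sqrt d\,\log M\sum_i2^{i+1}\rho(A_i)\le C\sqrt d\,\log M .
\end{equation}

Next we bound $\theta=\|F''\|_1$. Start the chain from $Z_0\sim\rho$. If $F''(Z_0)>0$, then with conditional probability at least $1/2$ the ratio $F(Z_{2s})/F(Z_0)$ lies outside $[1/2,2]$. Given $Z_s$, the points $Z_0$ and $Z_{2s}$ are independent and identically distributed. Using $\Var\sqrt F\le\Ent F$, we obtain
\begin{equation}\label{eq:badmass}
\theta\le C\,\E\big(\sqrt{F(Z_0)}-\sqrt{F(Z_{2s})}\big)^2=2C\,\E\Var\big(\sqrt{F(Z_0)}\,\big|\,Z_s\big)\le2C\Delta_s(F).
\end{equation}

The functions $F'$ and $F''$ have disjoint supports, so the integral of $F\log F$ is the sum of the corresponding integrals for $F'$ and $F''$. After applying $Q^{2m}$, convexity of $t\log t$ shows that the first integral exceeds this sum by at most the binary entropy of $\theta$. That entropy is at most $\theta\log(e/\theta)\le\theta\log r+1/r$. Since $\Delta_{2m}(F')\ge0$,
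\begin{equation}\label{eq:badentropy}
\Delta_{2m}(F'')\le\Delta_{2m}(F)+\theta\log r+1/r .
\end{equation}
Combine \eqref{eq:good}--\eqref{eq:badentropy} with the definition of $\cK(m)$, using $2m\le s$ and $r\le M$:
\[
S_m(F)\le C\sqrt d\,\log M+\sqrt d\,\cK(m)\big(C\Delta_s(F)\log M+1/r\big).
\]
Apply this to $Q^{jm}F$ for $0\le j<r$, and sum. Because $r\ge\ell$, we have $\sum_j\Delta_s(Q^{jm}F)\le\ell\,\Delta_{2rm}(F)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Let $r=\ell\lceil\exp\sqrt{\log M\log\log M}\rceil$, and let $m=r^i$ be the largest power of $r$ that is at most $1/\kappa$. Lemma~\ref{lem:scales} gives $\cK(m)\le r(C\log^3M)^{i+1}$, where $i\le\log M/\log r$. Since $\kappa m>1/r$, we also have $(1-q^m)^{-1}\le Cr$. Let $F=d\sigma/d\rho$. By Lemma~\ref{lem:derivative},
\begin{align*}
\left|\int a_\beta\,d\sigma\right|\le\sum_{j\ge0}q^{jm}S_m(Q^{jm}F)
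&\le\sqrt d\,\cK(m)\Big(Cr+\sum_{j\ge0}\Delta_{2m}(Q^{jm}F)\Big)\\
&\le\sqrt d\,\cK(m)\big(Cr+2\KL(\sigma|\rho)\big).
\end{align*}
By the choice of $r$, the factor $Cr\cK(m)$ is at most $\exp(C_*\sqrt{\log M\log\log M})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:double}]
For $\beta'\in[\beta,2\beta]$, let $H(\beta')=1+\KL(\sigma|\rho_{\beta'})$. By \eqref{eq:plan}, its derivative is $-\tau\beta'^{-2}\int a_{\beta'}d\sigma$. Theorem~\ref{thm:potential} then shows that $H$ varies on this interval by a factor of at most $e^{\tau L/(2\beta)}\le2$. Since $\psi_{2\beta}-2\psi_\beta=2\beta\int_\beta^{2\beta}a_{\beta'}\beta'^{-2}d\beta'$, for either choice of $\rho$ we get
\[
\left|\int(\psi_{2\beta}-2\psi_\beta)\,d\sigma\right|\le2L\big(1+\KL(\sigma|\rho)\big).
\]
For (i), take $\sigma$ to be $\rho$ conditioned on each of the events $\{\pm(\psi_{2\beta}-2\psi_\beta)>t\}$. For (ii), take $\sigma=\rho_{2\beta}(\cdot|A)$. Then $H(\beta)\ge p$ and $H(2\beta)=1-\log\rho_{2\beta}(A)$.
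\end{proof}

\subsection{Accuracy of the exact scheme}

By induction, all the potentials in the scheme are convex, and $\hat\varphi_j\ge\Lambda_0\hat\psi_j$ at $\beta=\beta_j$. The potentials formed at $\beta_j$ have Lipschitz constant at most $2^j(2R^2+\beta_0R)\le3M^3$. For $c\in(0,1]$, let
\[
\mathcal E_j(c)=\rho_{\beta_j}\big(|\hat\psi_j-\psi_{\beta_j}|>c\big)+\mu\big(\hat\varphi_j-\varphi_{\beta_j}>2c\big).
\]

\begin{lemma}[One stage]\label{lem:stage}
If $C_2$ is large enough, there is a constant $C_5$, independent of $C_3\ge1$, with the following property. Suppose that $\mathcal E_j(1)\le e^{-p_j}$ with $0\le p_j\le p_0$. Then, for all $c\in(0,1]$,
\[
\mathcal E_{j+1}(c)\le c^{-2}e^{-p_{j+1}},\qquad\text{where } p_{j+1}=p_j\exp(-2^{-j-1})-C_5\alpha .
\]
\end{lemma}

\begin{proof}
Write $\varphi,\psi,\gamma,\rho,P,\kappa,q$ for the exact objects at $\beta_{j+1}$, and use bars for those at $\beta_j$. Put $\delta=\exp(-p_j\exp(-2^{-j-1}))$, so that $\delta\ge e^{-p_j}\ge e^{-p_0}\ge e^{-B}$. The errors in the auction are
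\[
v_k=\psi^k-\psi,\qquad u_k=\Lambda_0\psi^k-\varphi=\log Pe^{-v_k}.
\]
The sequence $v_k$ is nondecreasing, and $u_k$ is nonincreasing. The coupling $\gamma^k=e^{-u_k-v_k}\gamma$ has first marginal $\mu$. Its second marginal has density $g_k=e^{-v_k}Pe^{-u_k}$ with respect to $\rho$, and
\begin{equation}\label{eq:sinkerror}
\cS\psi^k-\psi=q(v_k+\log g_k).
\end{equation}

\emph{Step 1: the initial errors.} By Corollary~\ref{cor:double}(i), the set $\{|\psi-2\bar\psi|>B-2\}$ has measure at most $e^{-p_0}$ under both $\rho$ and $\bar\rho$. Together with the hypothesis and part (ii) of the corollary, this gives a set $E$ with
\begin{equation}\label{eq:E}
\rho(E)\le4\delta,\qquad -2B\le v_0\le0\ \text{ outside }E .
\end{equation}

A probability density with respect to $\omega$ whose logarithm is $A$-Lipschitz is bounded by $e(1+2AR)^d$. To see this, shrink $K_1$ towards a maximizer by the factor $1/(1+2AR)$. Apply this to the density proportional to $e^{\beta_j\ip xy-\hat\psi_j(y)}$. The integral of its square is at most $M^{Cd}$, and so
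\[
\Lambda_0\psi^0\le B+2\hat\varphi_j+Cd\log M .
\]
In the other direction, the Cauchy--Schwarz inequality gives
\[
\varphi(x)\ge2\bar\varphi(x)-B+2\log\bar\gamma(\psi-2\bar\psi\le B\,|\,x).
\]
The last probability is at least $1/2$ outside a set of $\mu$-measure $2e^{-p_0}$. Hence $u_0\le2B+Cd\log M$ outside a set of $\mu$-measure $3\delta$.

\emph{Step 2: the auction lowers $u_k$.} Let $E_k=\{v_k<-2B,\ g_k\le e^{2\alpha}\}$. Since $E_k\subset E$, we have $\gamma^k(K_0\times E_k)\le4e^{2\alpha}\delta$. By Markov's inequality, outside a set of $\mu$-measure $4ne^{3\alpha+1}\delta$ we have $\gamma^k(E_k|x)\le e^{-\alpha-1}$ for every $k<n$.

Take such an $x$, and suppose that $u_k(x)>2B+\alpha+1$. Then $\gamma^k(v_k\ge-2B\,|\,x)\le e^{2B-u_k(x)}\le e^{-\alpha-1}$. At every point outside $E_k\cup\{v_k\ge-2B\}$, we have $v_k<0$ and $g_k>e^{2\alpha}$, so \eqref{eq:sinkerror} gives $v_{k+1}-v_k\ge2q\alpha\ge\alpha$. Consequently,
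\[
e^{u_{k+1}(x)-u_k(x)}=\int e^{-(v_{k+1}-v_k)}d\gamma^k(\cdot|x)\le2e^{-\alpha-1}+e^{-\alpha}\le e^{-\alpha/2}.
\]
If $C_2$ is large enough, Step 1 now shows that $u_n\le2B+\alpha+1\le3B$ outside a set of $\mu$-measure $Cne^{3\alpha}\delta$.

\emph{Step 3: the auction rarely overshoots.} Continue the auction indefinitely. Since $\cS$ preserves order, $\psi^{k+1}=\max\{\psi^0,\cS\psi^k\}$. Also $v_k\le\|v_0\|_\infty$. Thus $\psi^k$ increases to a limit that satisfies $\psi^\infty=\max\{\psi^0,\cS\psi^\infty\}$. Let $A=\{v_\infty>1\}$. On $A\setminus E$ we have $\psi^\infty=\cS\psi^\infty$, so \eqref{eq:sinkerror} gives $g_\infty=e^{\kappa v_\infty}\ge1+\kappa$. On the other hand, reweighting $\gamma(\cdot|x)$ by $e^{-v_\infty}$ can only lower the probability of $A$. Therefore
\[
(1+\kappa)\big(\rho(A)-\rho(E)\big)\le\int_Ag_\infty\,d\rho\le\rho(A).
\]
By \eqref{eq:E}, it follows that $\rho(v_{n+1}>1)\le\rho(A)\le8\delta/\kappa$.

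Let $(\theta_0,\theta_1)=\Theta-(\varphi,\psi)$. Since $\alpha\ge\log M$, Steps 2 and 3 give
\begin{equation}\label{eq:below}
\mu(\theta_0>-B)+\rho(\theta_1>-B)+e^{-B}\le\delta',\qquad\text{where }\delta'=e^{C\alpha}\delta .
\end{equation}

\emph{Step 4: the correction.} Let $u=\hat\varphi_{j+1}-\varphi$ and $v=\hat\psi_{j+1}-\psi$. Equation \eqref{eq:obstacle} reads $e^u=Pe^{-v}+e^{\theta_0}$ and $e^v=(Pe^{-u})^q+e^{\theta_1}$. The marginals of $\tilde\gamma=e^{-u-v}\gamma$ therefore have densities
\[
m_0=1-e^{\theta_0-u},\qquad m_1=e^{\kappa v}\big(1-e^{\theta_1-v}\big)^{1+\kappa}
\]
with respect to $\mu$ and $\rho$. For any $A_0\subset K_0$ and $A_1\subset K_1$,
\begin{equation}\label{eq:flux}
\int_{A_1}(m_1-1)\,d\rho-\int_{A_0}(m_0-1)\,d\mu=(\tilde\gamma-\gamma)(A_0^c\times A_1)-(\tilde\gamma-\gamma)(A_0\times A_1^c),
\end{equation}
where complements are taken in $K_0$ and $K_1$.

First take $A_0=\{u<-c\}$ and $A_1=\{v>c\}$. The right side of \eqref{eq:flux} is nonpositive and $m_0\le1$, so $\int_{A_1}(m_1-1)\,d\rho\le0$. On $A_1\cap\{\theta_1\le-B\}$ we have $m_1-1\ge\kappa c-6e^{-B}$, and everywhere $m_1-1\ge-1$. By \eqref{eq:below}, $\rho(v>c)\le C\delta'/(\kappa c)$.

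Next take $A_0=\{u>c\}$ and $A_1=\{v<-c\}$. The right side of \eqref{eq:flux} is now nonnegative, and hence
\[
(1-e^{-\kappa c})\,\rho(v<-c)\le\int_{A_1}(1-m_1)\,d\rho\le\int_{\{u>c\}}(1-m_0)\,d\mu\le\delta' .
\]

Finally, $\tilde\gamma\le e^{-c}\gamma$ on $\{u>2c\}\times\{v\ge-c\}$, and $m_1\le1$ on $\{v<-c\}$. Thus
\[
\mu(u>2c)-\delta'\le\int_{\{u>2c\}}m_0\,d\mu\le e^{-c}\mu(u>2c)+\rho(v<-c).
\]
These three bounds give $\mathcal E_{j+1}(c)\le C\delta'/(\kappa c^2)$. Since $1/\kappa\le M\le e^\alpha$, the lemma follows.
\end{proof}

We have $\mathcal E_0(1)=0$, and the recursion in Lemma~\ref{lem:stage} gives $p_j\ge p_0/e-C_5\alpha j$. Choose $C_3$ so that this is at least $3\log M$ for all $j\le J$. Then $\mathcal E_J(1/M)\le1/M$.

Let $\hat\gamma$ be the joint law of $X\sim\mu$ and the output of the exact scheme. Since $\Lambda_0\hat\psi_J\le\hat\varphi_J$, the density of $\hat\gamma$ with respect to $\gamma_{\beta_J}$ is at least $e^{-3/M}$ outside a set of $\gamma_{\beta_J}$-measure $1/M$. Therefore
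\begin{equation}\label{eq:TV}
\|\hat\gamma-\gamma_{\beta_J}\|_{\rm TV}\le4/M .
\end{equation}

\subsection{The correction step}

Because $\psi^{n+1}\ge\max\{\psi^n,\cS\psi^n\}$, the obstacle satisfies $\cA\Theta\le\Theta+6B$ at every point. Now $\Xi_\lambda\ge\Theta$ and $\cA$ reverses order, so $0\le\cB_0\Xi_\lambda-\Theta\le7B$. It follows that
\begin{equation}\label{eq:residual}
\|\cB_{\lambda'}\Xi_\lambda-\Xi_\lambda\|_\infty\le7B\,|\lambda-\lambda'| .
\end{equation}

For a bounded pair $\Xi=(\varphi,\psi)$, let $P_\Xi$ be the Markov operator defined by the conditional laws of the measure $e^{\beta\ip xy-\varphi-\psi}\mu\otimes\omega$. Let $q_z=1$ for $z\in K_0$ and $q_z=q$ for $z\in K_1$. The derivative of $\cB_\lambda$ at $\Xi$ is $-\Pi$, where
\[
\Pi=\vartheta P_\Xi,\qquad\vartheta(z)=(1-\lambda)\,q_z\,\frac{e^{\cA\Xi(z)}}{e^{\cA\Xi(z)}+e^{\Theta(z)}} .
\]
Put $G=(I+\Pi)^{-1}$ and $G_+=\sum_{k\ge0}\Pi^k$. The chain alternates between $K_0$ and $K_1$, so $G_+1\le4/(\lambda+\kappa)$. The proof of the next lemma adapts the contraction argument of \citet{tevzadze} for quadratic backward equations.

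\begin{lemma}\label{lem:newton}
There is a universal $c_0>0$ with the following property. Suppose that $\|\cB_\lambda\Xi-\Xi\|_\infty\le c_0(\lambda+\kappa)$. Let $w_0=0$ and
\[
w_{i+1}=w_i+G\big(\cB_\lambda(\Xi+w_i)-\Xi-w_i\big)+\epsilon_i,\qquad\|\epsilon_i\|_\infty\le\eta\le c_0\kappa .
\]
Then $\|w_i\|_\infty\le1/2$ and $\|\Xi+w_i-\Xi_\lambda\|_\infty\le2^{-i}+16\eta/\kappa$ for all $i$.
\end{lemma}

\begin{proof}
Write $P=P_\Xi$, and define
\[
\cR(w)=\cB_\lambda(\Xi+w)-\cB_\lambda\Xi+\Pi w,\qquad
\cQ(w)=\Pi(w^2)-(\Pi w)^2=\vartheta\,\Gamma(w)+\vartheta(1-\vartheta)(Pw)^2 .
\]
At a fixed point $z$ of $K_0\sqcup K_1$, we have $\cB_\lambda(\Xi+w)=f(\log Pe^{-w})$ with
\[
f(t)=(1-\lambda)\log\big(e^{\cA\Xi+q_zt}+e^\Theta\big)+\lambda\Theta .
\]
For $|t|\le1$, differentiation gives $0\le f'(t)\le C\vartheta$ and $0\le f''(t)\le C\vartheta(1-\vartheta)$. The second derivative of $w\mapsto\cB_\lambda(\Xi+w)(z)$ in a direction $g$ is $f''\,(\E_wg)^2+f'\Var_wg$, where the moments are taken under $P(z,\cdot)$ reweighted by $e^{-w}$. If $\|w\|_\infty\le1$, then $\Var_wg\le C\Gamma(g)$ and $|\E_wg|\le|Pg|+C\sqrt{\Gamma(g)}$. The second derivative therefore lies between $0$ and $C\cQ(g)$. For $\|w\|_\infty,\|w'\|_\infty\le1$, Taylor's formula gives the pointwise bound
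\begin{equation}\label{eq:taylor}
|\cR(w)-\cR(w')|\le C\big(\sqrt{\cQ(w)}+\sqrt{\cQ(w')}\big)\sqrt{\cQ(w-w')} .
\end{equation}

Consider the norm $[g]=\|G_+|g|\,\|_\infty$. If $w=Gg$, then $\|w\|_\infty\le[g]$ and $\Pi w=g-w$. Hence $\cQ(w)\le\Pi(w^2)-w^2+2[g]\,|g|$. Applying $G_+$ gives $G_+\cQ(Gg)\le2[g]^2$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality for the kernel $G_+$, whenever $[g],[g']\le1$,
\[
[\cR(Gg)-\cR(Gg')]\le C\,([g]+[g'])\,[g-g'] .
\]
Thus the map $g\mapsto\cB_\lambda\Xi-\Xi+\cR(Gg)$ is $\frac12$-Lipschitz on a ball $\{[g]\le c_1\}$, for a universal $c_1\le1/2$. Its value at $0$ has norm at most $4c_0$. The functions $g_i=(I+\Pi)w_i$ are its iterates, up to errors of norm at most $8\eta/\kappa\le8c_0$. If $24c_0\le c_1$, they remain in the ball, and $g_i$ is within $2^{-i}+16\eta/\kappa$ of the fixed point $g_*$. Since $\Xi+Gg_*$ is fixed by $\cB_\lambda$, it equals $\Xi_\lambda$.
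\end{proof}

\subsection{Implementation}

A \emph{routine} is a deterministic procedure that evaluates a function at any given point.

\begin{lemma}[One level of recursion]\label{lem:level}
Let $\delta\le1/M$. Suppose that we have routines for $\Xi=(\varphi,\psi)$, $g$ and $\vartheta$. Suppose also that $\Xi$ is within uniform distance $3$ of a pair of convex $3M^3$-Lipschitz functions, that $|g|\le M$, and that $0\le\vartheta(z)\le q_z$. For each of the functions
\[
\Lambda_0\psi,\qquad\Lambda_1\varphi,\qquad(I+\vartheta P_\Xi)^{-1}g,
\]
one can draw at random a routine that, with probability at least $1-e^{-1/\delta}$, has error at most $\delta$ at every point. Drawing it, or running it once, takes at most $\delta^{-C}$ operations and calls to the oracles and the given routines.
\end{lemma}

\begin{proof}
First fix a point. For $f(y)=\beta\ip xy-\psi(y)$, we have $\Lambda_0\psi(x)=\int_0^1\E_tf\,dt$, where $\E_t$ is the mean under the measure proportional to $e^{tf}\omega$. The sampling result of Section~\ref{sec:notation} applies to these measures, and the oscillation of $f$ is at most $M^C$. An average of $\delta^{-C}$ samples, each with a uniformly random $t$, has error at most $\delta/2$ with probability at least $3/4$. The same applies to $\Lambda_1\varphi$, with $\mu$ in place of $\omega$.

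The third function equals $g-\vartheta f$, where
\[
f(z)=\E_z\sum_{k\ge1}(-1)^{k-1}\vartheta(Z_1)\cdots\vartheta(Z_{k-1})\,g(Z_k)
\]
and $(Z_k)$ is the chain with kernel $P_\Xi$. The sum is bounded by $4M/\kappa$, and may be truncated after $C\kappa^{-1}\log(M/\delta)$ terms. Each transition can be sampled to total variation $\delta^C$. Hence $f(z)$ can be estimated in the same way.

The formulas for $\Lambda_0\psi$, $\Lambda_1\varphi$ and $f$ define $M^C$-Lipschitz functions on all of $\R^d$. We may therefore round the input to a grid with at most $\delta^{-Cd}$ points, at the price of an error $\delta/2$. Taking the median of $\delta^{-C}$ repetitions makes the failure probability at each grid point smaller than $e^{-1/\delta}$ divided by the size of the grid. Draw the random numbers once, use them for every input, and apply a union bound.
\end{proof}

We can now prove the main result: the map $T$ can be evaluated with mean square error $\varepsilon^2$ at cost $\exp(d^{3/4}e^{C\sqrt{\log N\log\log N}})$.

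\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\delta=\exp(-C_6\log^2M)$ with $C_6$ large. We build routines for the functions in the exact scheme by repeated use of Lemma~\ref{lem:level}, and call each use a level. Suppose for now that every level succeeds. Let $\eta_j$ be the uniform error of the routine for $\hat\psi_j$.

At $\beta_0$ we have $\kappa=1/L$ and $\|\psi_{\beta_0}\|_\infty\le\|\cS0\|_\infty/(1-q)\le M^C$. Iterating $\cS$ from $0$ gives $\eta_0\le M^C\delta$ after $CL\log(1/\delta)$ levels.

Consider the passage from $j$ to $j+1$. The maps in the auction are nonexpansive. With $Cn$ levels, we therefore obtain $\Theta$ with error at most $\eta'=2\eta_j+Cn\delta$.

Next, decrease $\lambda$ from $1$ to $0$ in moves of size $c_0(\lambda+\kappa)/(20B)$, shortening the last move if necessary. This takes at most $CB\log M$ moves. By \eqref{eq:residual}, any function within $c_0\kappa/4$ of $\Xi_\lambda$ satisfies the hypothesis of Lemma~\ref{lem:newton} at the next value of $\lambda$. We perform $\lceil\log_2(1/\delta)\rceil$ iterations of that lemma, each with a bounded number of levels. The values of $\cB_\lambda$ and $\vartheta$ are computed with error at most $C\eta'$. Since $\|G\|_{\infty\to\infty}\le4M$, the resolvent identity bounds the error in each iteration by $CM^2\eta'$. Lemma~\ref{lem:newton} then gives the new fixed point with error at most $CM^3\eta'$. This bound does not depend on the error at the previous value of $\lambda$, so errors do not accumulate along the path.

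We conclude that $\eta_{j+1}\le M^C(\eta_j+\delta)$. Since $J\le\log_2M$, a large enough $C_6$ keeps all these errors below $c_0/(4M^2)$. By induction, this justifies every use of Lemma~\ref{lem:newton}. It also shows that each potential passed to Lemma~\ref{lem:level} is within distance $3$ of a convex $3M^3$-Lipschitz function.

By \eqref{eq:param}, the number of levels is at most
\[
CL\log^2M+CJ\big(n+B\log^3M\big)\le d^{3/4}\exp\big(C\sqrt{\log M\log\log M}\big).
\]
Each level multiplies the cost of an evaluation by at most $\delta^{-C}=\exp(C\log^2M)$, and so does the final draw, which we make to total variation $1/M$. As $M=N^{C_1}$, this gives the stated cost. We stop the algorithm, and return any point of $K_1$, if it exceeds this budget.

The probability that some level fails is at most $1/M$. Together with \eqref{eq:TV} and the bound on $\eta_J$, this shows that the law of $(X,Y(X))$ is within total variation $7/M$ of $\gamma_{\beta_J}$. By Lemma~\ref{lem:bias} and the choice of $C_0$ and $C_1$,
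\[
\E\|Y(X)-T(X)\|^2\le\frac{\varepsilon^2}2+\frac{28R^2}M\le\varepsilon^2 .\qedhere
\]
\end{proof}

\section{The regularization error}\label{app:bias}

We prove Lemma~\ref{lem:bias}. The block approximation and the use of the duality gap follow \citet{cdps} and \citet{cpt}.

\emph{Exact potentials.} Let $\tau_0=1/h$. For continuous $\psi$ on $K_1$, put $\psi^*(x)=\max_{y\in K_1}\{\ip xy-\psi(y)\}$. There is an $R$-Lipschitz function $\psi_*$ such that, with $\varphi_*=\psi_*^*$,
\[
T=\nabla\varphi_*,\qquad\rho_*\propto e^{\tau_0\psi_*-W}\omega .
\]
For $\tau_0=0$, this is Brenier's theorem. For $\tau_0>0$, minimize $\tau_0\int\psi^*d\mu+\log\int e^{\tau_0\psi-W}d\omega$. Replacing $\psi$ by $y\mapsto\max_{x\in K_0}\{\ip xy-\psi^*(x)\}$ does not increase the objective, so an $R$-Lipschitz minimizer $\psi_*$ exists by the Arzel\`a--Ascoli theorem. The first-order condition says that $\nabla\varphi_*$ pushes $\mu$ forward to the measure proportional to $e^{\tau_0\psi_*-W}\omega$. The identity \eqref{eq:gap} below, with $\tau=\tau_0$ and without the $\kappa$ term, shows that this measure is the unique minimizer in \eqref{eq:jko}.

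\emph{The duality gap.} Let $\mathcal D(x,y)=\varphi_*(x)+\psi_*(y)-\ip xy\ge0$. Up to an additive constant,
\begin{equation}\label{eq:gap}
\mathcal J(\gamma)=\KL(\rho|\rho_*)-(\tau-\tau_0)\int\psi_*\,d(\rho-\rho_*)+\tau\int\mathcal D\,d\gamma+\kappa\,\KL(\gamma|\mu\otimes\omega).
\end{equation}
The oscillation of $\psi_*$ is at most $2R^2$. By Pinsker's inequality, the sum of the first two terms is at least $-(\tau-\tau_0)^2R^4/2$.

Partition $K_1$ by a cubic grid into cells of diameter at most $1/\beta$. Let $\gamma'$ be the law of $(X,Y')$, where $X\sim\mu$ and $Y'$ is drawn from $\rho_*$ conditioned on the cell containing $T(X)$. Its second marginal is $\rho_*$, and $\int\mathcal D\,d\gamma'\le2R/\beta$. Its relative entropy with respect to $\mu\otimes\omega$ is at most the logarithm of the number of cells plus $\KL(\rho_*|\omega)$, hence at most $(dR)^C\log(2+\beta)$. From $\mathcal J(\gamma_\beta)\le\mathcal J(\gamma')$ we obtain
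\begin{equation}\label{eq:gapbound}
\int\mathcal D\,d\gamma_\beta\le(dR)^C\left(\frac{\log(2+\beta)}\beta+\tau-\tau_0\right).
\end{equation}

\emph{From the gap to the map.} Let $e_i$ be a coordinate vector and $t>0$. We have $\varphi_*(x\pm te_i)\ge\varphi_*(x)\pm ty_i-\mathcal D(x,y)$. By convexity,
\[
t\,|y_i-T_i(x)|\le\varphi_*(x+te_i)-2\varphi_*(x)+\varphi_*(x-te_i)+\mathcal D(x,y).
\]
The $L^1$ distance between $\mu$ and its translate by $te_i$ is at most $(dR)^Ct$. Indeed, this is trivial for $t\ge1/R$. For $t<1/R$, shrink $K_0$ by the factor $1-tR$ about the center of its inner ball. The resulting set has $\mu$-measure at least $(1-tR)^de^{-2tR^3}$, and on it the two densities agree within a factor $e^{Rt}$.

Since $|\varphi_*(\cdot+te_i)-\varphi_*|\le Rt$, the second difference above has $\mu$-integral at most $(dR)^Ct^2$. Summing over $i$ and using $\|y-T(x)\|\le2R$, we get
\[
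\int\|y-T(x)\|^2d\gamma_\beta\le(dR)^C\left(t+\frac1t\int\mathcal D\,d\gamma_\beta\right).
\]
Optimizing over $t$ and applying \eqref{eq:gapbound} proves the lemma.\qed

\end{document}
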